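\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Exact Kinetic Energy Tails of\\ Empirical Flow Matching Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical flow matching moves a source distribution onto a finite dataset along an ODE with a closed-form velocity. Lim proved that its kinetic energy obeys an exponential tail bound for a Gaussian source and a polynomial one for a polynomially tailed source. These are upper bounds, and for rectified flow they degenerate at the terminal time. We determine the tails exactly, terminal time included. For a Gaussian source and every dataset in every dimension, we find the tails of the instantaneous, integrated and peak kinetic energies up to a factor $1+o(1)$. The integrated energy on $[0,T]$, $T\le1$, satisfies $\log\PP(E_T>u)=-u/(2T)-\rho\sqrt{u/T}+O(\log u)$, where $\rho$ is the signed distance from the origin to the boundary of the convex hull of the data. The leading constant is given by exponential moments of the energies of lower-dimensional samplers on the nearest faces of the hull. The peak energy is governed instead by the data points farthest from the origin. For an arbitrary source with a positive $C^1$ density, we prove two-sided nonasymptotic bounds, uniform in $T\le1$, without moment assumptions. They give $\PP(E_T>u)\sim\PP(T|X_0|^2>u)$ for regularly varying sources of every positive tail index.
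\end{abstract}

\section{Introduction}

A flow-based generative model draws a point $X_0$ from a simple source distribution and carries it toward the data along an ODE. In flow matching (FM) \cite{lipman,liu,albergo}, the velocity field of this ODE solves a regression problem. When the target is the empirical measure of a training set, the solution is explicit \cite{bertrand,lim}. The resulting \emph{empirical flow matching} (EFM) sampler is what perfect training would produce.

The kinetic energy of a trajectory measures the effort spent on one sample. It has been used to design probability paths \cite{shaul} and to diagnose sample quality and memorization \cite{kpe}. Write $K_t$ for the squared speed at time $t$ and $E_T=\int_0^TK_t\,dt$. For empirical rectified flow with a Gaussian source, Lim \cite[Theorem 5.7]{lim} showed that, for large $u$,
\[
\PP(K_t\ge u)\le Ce^{-c_tu},\qquad \PP(E_T\ge u)\le Ce^{-c_Tu}\qquad(t,T<1).
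\]
The rates obtained there vanish like $(1-t)^4$ and $(1-T)^3$. Lim also showed that a source tail $O(r^{-\alpha})$ gives an energy tail $O(u^{-\alpha/2})$ for $T<1$ \cite[Theorem 5.8]{lim}, and left matching lower bounds open. Three questions arise. What are the true tails? Do they persist at $T=1$, where the velocity field is singular? How do they depend on the data?

This note answers all three.
\begin{itemize}
\item For a Gaussian source, we give the exact tail asymptotics of $E_T$ for $0<T\le1$ and of $K_t$ for $0<t<1$ (Theorem~\ref{thm:main}). The exponential rates are $1/(2T)$ and $1/2$. The next term is set by the distance from the origin to the boundary of the convex hull of the data. We also identify the polynomial factor and the constant. No general position assumption is needed.
\item We give the exact tail asymptotics of the peak energy $\sup_{t<1}K_t$ (Theorem~\ref{thm:peak}). It is strictly heavier than the tail of $K_t$ at any fixed $t\in(0,1)$.
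\item For any source with a positive $C^1$ density, we bound the tail of $\sqrt{E_T/T}$ above and below by shifted tails of $|X_0|$, uniformly in $T\le1$ (Theorem~\ref{thm:source}). For regularly varying sources the bounds match asymptotically, even if the mean is infinite (Corollary~\ref{cor:heavy}).
\end{itemize}

The Gaussian upper bound with the correct exponential rate follows from a familiar use of Jensen's inequality, and we record it first as a baseline. The finer results need control of the trajectories that stay undecided between data points until very late. Such trajectories can have arbitrarily large energy even when $X_0$ is small.

We write $|\cdot|$ for the Euclidean norm, $\bar\Phi$ for the standard normal survival function, and $f(r)\sim g(r)$ if $f(r)/g(r)\to1$ as $r\to\infty$. The dataset is fixed, so probabilities refer to the source draw. Related work and proofs are in the appendix.

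\section{Empirical Flow Matching}\label{sec:efm}

Let $x^{(1)},\dots,x^{(N)}\in\R^d$ be a dataset with distinct values $y_1,\dots,y_n$ and empirical frequencies $\pi_1,\dots,\pi_n\ge1/N$. For a set $F$, put $\pi(F)=\sum_{y_j\in F}\pi_j$. If $n=1$, then $K_t=|X_0-y_1|^2$ for all $t$, so we assume $n\ge2$. Define
\[
M=\max_j|y_j|,\qquad D=\max_{i,j}|y_i-y_j|,\qquad \Delta=\min_{i\ne j}|y_i-y_j|.
\]
The source has a positive $C^1$ density $p_0$ on $\R^d$. For the linear conditional paths $(1-t)X_0+ty_j$, the empirical FM velocity is \cite{lim}
\begin{equation}\label{eq:v}
\hat v(t,z)=\sum_{j=1}^nw_j\,\frac{y_j-z}{1-t},\qquad
w_j=\frac{\pi_j\,p_0\big((z-ty_j)/(1-t)\big)}{\sum_l\pi_l\,p_0\big((z-ty_l)/(1-t)\big)}.
\end{equation}
The sampler solves $\dot Z_t=\hat v(t,Z_t)$, $Z_0=X_0$, where $X_0$ has density $p_0$. This ODE has a unique solution on $[0,1)$ from every initial point (Lemma~\ref{lem:law}). We study
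\[
K_t=|\hat v(t,Z_t)|^2\quad(t<1),\qquad E_T=\int_0^TK_t\,dt\quad(0<T\le1),\qquad K^*=\sup_{t<1}K_t .
\]
We write $K_t(x)$ and $E_T(x)$ to display the initial point.

\begin{example}[Variance-floored rectified flow]\label{ex:floor}
Let $a=1-\sigma_{\min}\in(0,1)$. The conditional path $(1-at)X_0+ty_j$ is the linear path toward $y_j/a$, evaluated at time $at$. The floored sampler therefore has energies $a^2K_{at}$ and $aE_{aT}$, where $K$ and $E$ refer to the dataset $(y_j/a)$. Our results on $K_t$ and $E_T$ apply to it through this rescaling.
\end{example}

\section{Kinetic Energy Tails of EFM Samplers}

\subsection{Background}

The proof of \cite[Theorem 5.7]{lim} combines linear growth of $\hat v$ with a Gr\"onwall argument. It gives the rates
\[
c_t=\frac{(1-t)^4}{32},\qquad c_T=\frac{3}{32\,((1-T)^{-3}-1)}.
\]
Better rates follow from the argument by which Liu, Gong and Liu \cite{liu} show that rectification does not increase convex transport costs.

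\begin{proposition}[Baseline bound]\label{prop:jensen}
Let $p_0=\mathcal N(0,I_d)$. For $t\in[0,1)$, $T\in(0,1]$ and $r\ge\sqrt{d+M^2}$,
\[
\max\big\{\PP(K_t>r^2),\ \PP(E_T>Tr^2)\big\}\le\exp\Big(-\tfrac12\big(r-\sqrt{d+M^2}\big)^2\Big).
\]
\end{proposition}

We will see that this bound is still too large by a factor at least $e^{cr}$ for some $c>0$. To do better at $T=1$, one cannot rely on a pathwise estimate of the form $E_T\le C(1+|X_0|^2)$, which is the basis of the bounds in \cite{lim}.

\begin{example}[The terminal energy is not locally bounded]\label{ex:unbounded}
Let $d=1$, let the data be $\{-1,1\}$, and let the source be standard Gaussian. Then $E_1(x)\to\infty$ as $x\downarrow0$.
\end{example}

\subsection{Exact Tails for a Gaussian Source}

Let $\cC$ be the convex hull of the data, let $h(x)=\max_j\ip{x}{y_j}$ be its support function, and put
\[
\rho=\min_{|\theta|=1}h(\theta).
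\]
If the origin is interior to $\cC$, then $\rho>0$ is the radius of the largest centered ball in $\cC$. Otherwise $\rho=-\dist(0,\cC)\le0$. Since $n\ge2$, the hull contains a point of norm less than $M$, so $\rho>-M$.

Let $Q$ be the set of points of $\partial\cC$ nearest to the origin, the boundary being taken in $\R^d$. For $q\in Q$, let $F_q$ be the face of $\cC$ that contains $q$ in its relative interior. This may be $\cC$ itself if $\cC$ has empty interior. Let $V_q$ be the linear span of $F_q-q$, and let $k=\dim V_q^\perp\ge1$. If $\rho>0$, then $Q$ is finite and each $F_q$ is a facet, so $k=1$. If $\rho\le0$, then $Q$ is a single point. In both cases $q\in V_q^\perp$. These facts are checked in Appendix~\ref{app:main}.

Each $q\in Q$ has a \emph{face sampler}. This is the EFM sampler in the Euclidean space $V_q$, with standard Gaussian source, for the dataset $\{x^{(i)}-q:x^{(i)}\in F_q\}$ counted with multiplicity. Denote its energies by $K_t^q$ and $E_T^q$. They are zero if $F_q$ is a vertex.

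Finally, with $G$ standard Gaussian in $V_q^\perp$, define the solid angle
\[
\omega=\PP\big(\ip{G}{y_j-q}\le0\text{ for every $j$ such that }\ip{q}{y_j-q}=0\big)\in(0,1],
\]
which equals $1$ when $\rho>0$. Put
\begin{equation}\label{eq:Gamma}
\Gamma(r)=
\begin{cases}
\bar\Phi(r+\rho),&\rho>0,\\
\omega\,\PP(\chi_k^2>r^2),&\rho=0,\\
\omega\,(r/|\rho|)^{(k-1)/2}\,\bar\Phi(r+\rho),&\rho<0.
\end{cases}
\end{equation}

\begin{theorem}[Exact tails, Gaussian source]\label{thm:main}
Let $p_0=\mathcal N(0,I_d)$. For every dataset, the expectations below are finite and the following hold as $r\to\infty$.
\begin{itemize}
\item[(a)] For every $t\in(0,1)$,
\[
\PP(K_t>r^2)\sim\Gamma(r)\sum_{q\in Q}\pi(F_q)\,\EE\big[e^{K_t^q/2}\big].
\]
\item[(b)] For every $T\in(0,1]$,
\[
\PP(E_T>Tr^2)\sim\Gamma(r)\sum_{q\in Q}\pi(F_q)^{1-1/T}\,\EE\big[e^{E_T^q/(2T)}\big].
\]
\end{itemize}
\end{theorem}

In particular,
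\[
\log\PP(E_T>u)=-\frac{u}{2T}-\rho\sqrt{\frac uT}+O(\log u).
\]
At $T=0.97$, for instance, the true rate is about $0.52$, while $c_T\approx2.5\times10^{-6}$. Integrating the asymptotics in (b) shows that $\EE e^{E_T/(2T)}<\infty$ if and only if the origin is interior to $\cC$. Thus the source fixes the critical exponent, and the data decide what happens at that exponent.

\begin{example}[One dimension]
For $N$ distinct real data points, $\rho=\min\{\max_jy_j,\,-\min_jy_j\}$ and the faces $F_q$ are vertices. Hence
\[
\PP(K_t>r^2)\sim\frac{\#Q}{N}\,\bar\Phi(r+\rho),\qquad
\PP(E_T>Tr^2)\sim\#Q\,N^{1/T-1}\,\bar\Phi(r+\rho).
\]
\end{example}

\subsection{Peak Kinetic Energy}

Part (a) of Theorem~\ref{thm:main} does not extend to $t=1$. There, the nearest boundary points of the hull give way to the farthest data points, and these also control the whole time interval.

\begin{theorem}[Peak energy, Gaussian source]\label{thm:peak}
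Let $p_0=\mathcal N(0,I_d)$. The limit $K_1=\lim_{t\uparrow1}K_t$ exists almost surely, and
\[
\PP(K^*>r^2)\sim\PP(K_1>r^2)\sim\pi(\{y:|y|=M\})\Big(\frac rM\Big)^{(d-1)/2}\bar\Phi(r-M).
\]
Moreover, $\PP(K^*>r^2)\le\PP\big(\chi^2_d>(r-M)^2-2\log N\big)$ for every $r\ge M$.
\end{theorem}

\subsection{Two-Sided Bounds for General Sources}

We return to an arbitrary positive $C^1$ density $p_0$. Put
\[
\Lambda(r)=\PP(|X_0|>r)\quad(r\in\R),\qquad
\Lambda^*(r)=\Lambda(r)+\EE\Big[\frac{|X_0|}{r}\log_+\frac{|X_0|}{r}\Big]\quad(r>0).
\]

\begin{theorem}[Arbitrary source]\label{thm:source}
For all $T\in(0,1]$, $r>0$ and $\lambda\ge1$,
\begin{equation}\label{eq:twosided}
\Lambda(r+M)\le\PP(E_T>Tr^2)\le\Lambda\Big(r-3M-\frac{8\lambda D^2}{\Delta}\Big)+4n\,\Lambda(\lambda r),
\end{equation}
and also
\begin{equation}\label{eq:uniform}
\PP(E_T>Tr^2)\le\Lambda(r-80\lambda M)+\Lambda^*(\lambda r).
\end{equation}
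\end{theorem}

With $\lambda=1$, \eqref{eq:twosided} says that $\sqrt{E_T/T}$ and $|X_0|$ have the same tail up to a fixed shift and a fixed factor, for light and heavy sources alike. In particular, $E_1<\infty$ almost surely, and for each $p>0$ we have $\EE E_1^p<\infty$ exactly when $\EE|X_0|^{2p}<\infty$. The bound \eqref{eq:uniform} is informative when $\EE[|X_0|\log_+|X_0|]<\infty$. Its constants do not involve $T$, $d$, $N$ or the separation of the data.

\begin{corollary}[Exact tails, heavy-tailed source]\label{cor:heavy}
Suppose that $\Lambda(r+1)\sim\Lambda(r)$ and that $\lim_{\lambda\to\infty}\limsup_{r\to\infty}\Lambda(\lambda r)/\Lambda(r)=0$. Then
\[
\sup_{0<T\le1}\Big|\frac{\PP(E_T>Tr^2)}{\Lambda(r)}-1\Big|\longrightarrow0,
\]
and $\PP(K_t>r^2)\sim\Lambda(r)$ for each $t\in[0,1)$. The hypotheses hold whenever $\Lambda$ is regularly varying with index $-\alpha<0$. In particular, if $\Lambda(r)\sim Cr^{-\alpha}$, then $\PP(E_T>u)\sim C(T/u)^{\alpha/2}$ for every $T\in(0,1]$.
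\end{corollary}

The corollary covers multivariate and coordinatewise Student-$t$ sources with any positive number of degrees of freedom. With Example~\ref{ex:floor}, it shows that the exponent used as a benchmark in the experiments of \cite{lim} is the exact tail exponent of the continuous-time nonlinear sampler.

\begin{remark}[Other affine paths]
Consider conditional paths $a_t(y_j)+\sigma_tX_0$ that are $C^1$ on $[0,T]$, with $a_0=0$, $\sigma_0=1$, and $\sigma$ positive, nonconstant and independent of $j$. Then $(Z_t/\sigma_t)'$ is a convex combination of the bounded vectors $(a_t(y_j)/\sigma_t)'$. Hence $\dot Z_t=\dot\sigma_tX_0+O(1)$, uniformly in $X_0$ and $t$. If $\Lambda(r+1)\sim\Lambda(r)$, it follows that $\PP\big(E_T>r^2\int_0^T\dot\sigma_t^2\,dt\big)\sim\Lambda(r)$. The difficulty in Theorem~\ref{thm:source} lies in letting $\sigma_t$ reach zero.
\end{remark}

\section{Conclusion}

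We have determined the kinetic energy tails of empirical rectified flow. For a regularly varying source, the tail of the integrated energy is that of $T|X_0|^2$, whatever the dataset. For a Gaussian source, the dataset matters from the second-order term on. The nearest faces of its convex hull govern the integrated energy, and its farthest points govern the peak. In both cases, the formula for the integrated energy remains valid at $T=1$, despite the singularity of the velocity field.

{\bf Limitations.} Theorem~\ref{thm:main} and the asymptotics in Theorem~\ref{thm:peak} concern a fixed dataset as $r\to\infty$. We give no rate of convergence, and in high dimension the nonasymptotic bounds may be more useful. Their numerical constants have not been optimized. We do not treat learned velocities, time discretization, or the data-dependent scales allowed in the upper bound of \cite[Theorem 5.8]{lim}.

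\newpage
\appendix
\section*{Appendix}
Appendix~\ref{app:related} places the results in the literature, and Appendix~\ref{app:proofs} proves them.

\section{Related Work}\label{app:related}

{\bf Kinetic energy of flow samplers.} The closest work is \cite{lim}, whose setting and questions we adopt. Mean kinetic energy is studied in \cite{shaul}. Bounds on it by Jensen's inequality are standard \cite{liu,biccari}, and Proposition~\ref{prop:jensen} only applies the same idea to an exponential moment. The quantity $\cD_T$ below is a pathwise version of the straightness functional of \cite{liu}. Li et al.\ \cite{kpe} compare the squared speed with the negative log-density when one data point dominates the posterior, and connect the terminal singularity with memorization. We know of no earlier exact tail asymptotics for the energy of EFM.

{\bf Trajectories and terminal behavior.} For a Gaussian source, attraction to the convex hull is proved in \cite{wan}, and late-time capture by a data point in \cite{wan,baptista,pierret}. Lemma~\ref{lem:capture} is a version of capture, stated in terms of posterior weights so that it is uniform in the initial point. Biccari et al.\ \cite{biccari} show that almost every trajectory approaches a data point at rate $O(1-t)$, with a constant depending on the trajectory. Pierret et al.\ \cite{pierret} reduce the dynamics to the affine hull of the data. Lemma~\ref{lem:face} is an asymptotic analogue for faces.

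{\bf Volume expansion and tail asymptotics.} The monotonicity of $H_s$ used below is the one-sided divergence bound for Gaussian mixtures. It is the Euclidean Li--Yau inequality \cite{liyau}, applied to diffusion models in \cite{liuzuazua}. Volume expansion is used in \cite{interventions} to show that certain limits outside the training set attract only null sets. Lemma~\ref{lem:late} makes this kind of argument quantitative inside a rare event. The appearance of an exponential moment as the leading constant is reminiscent of Breiman's lemma \cite{breiman}.

{\bf Non-Gaussian sources.} Zhou et al.\ \cite{zhou} bound the discretization error of FM for sources with finite variance and a Lipschitz score. Their question is different from ours, and Theorem~\ref{thm:source} needs neither assumption.

\section{Proof of Theoretical Results}\label{app:proofs}

Unless stated otherwise, positive constants $c,C$ may depend on the dataset but not on the initial point $x$.

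\subsection{A Change of Variables and an Energy Identity}

We always link $s$ and $t$ by $s=t/(1-t)$, so that $dt=ds/(1+s)^2$, and we write $s_T=T/(1-T)$. In the variable $W_s=Z_t/(1-t)$, the sampling ODE becomes
\begin{equation}\label{eq:W}
\frac{dW_s}{ds}=m(s,W_s),\qquad W_0=x,\qquad
m(s,w)=\frac{\sum_j\pi_j\,p_0(w-sy_j)\,y_j}{\sum_j\pi_j\,p_0(w-sy_j)}.
\end{equation}
Along a trajectory, write $w_j(s)$ for the weights in \eqref{eq:v}, $m_s=\sum_jw_j(s)y_j$, and $\epsilon_s=W_s-sm_s$. The velocity $v_t=\hat v(t,Z_t)$ satisfies
\begin{equation}\label{eq:vW}
v_t=(1+s)m_s-W_s=m_s-\epsilon_s,\qquad |v_t+x|\le(1+2s)M\le\frac{2M}{1-t}.
\end{equation}

\begin{lemma}\label{lem:law}
Equation \eqref{eq:W} has a unique global solution for every $x$. Fix $s\ge0$, and given $X_0$ draw an index $J$ with probabilities $w_j(s)$. Then $G=W_s-sy_J$ has density $p_0$ and is independent of $J$, which has law $\pi$. Moreover, $\epsilon_s=\EE[G\mid X_0]$ and $v_t=\EE[y_J-G\mid X_0]$.
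\end{lemma}

\begin{proof}
The field $m$ is bounded and $C^1$, so it generates a global flow of $C^1$ diffeomorphisms. The density $\bar p_s(w)=\sum_j\pi_jp_0(w-sy_j)$ solves $\partial_s\bar p_s+\nabla\cdot(\bar p_sm)=0$. By Liouville's formula, $\bar p_s(W_s)\det\nabla_xW_s=p_0(x)$, so $W_s$ has density $\bar p_s$. Thus $(J,W_s)$ has joint density $\pi_jp_0(w-sy_j)$. The conditional expectations are finite sums over $j$, and their values follow from the definitions.
\end{proof}

For $0<T<1$, put
\[
\bar m_T=\frac1{s_T}\int_0^{s_T}m_s\,ds\in\cC,\qquad
\cD_T=\int_0^{s_T}|m_s-\bar m_T|^2ds=\min_{y\in\R^d}\int_0^{s_T}|m_s-y|^2ds.
\]

\begin{lemma}\label{lem:identity}
For $0<T<1$,
\begin{equation}\label{eq:identity}
E_T=T|x-\bar m_T|^2+\cD_T,\qquad \cD_T\le\int_0^T|v_t+x|^2dt.
\end{equation}
Consequently $E_T\ge T\dist(x,\cC)^2$ for all $T\in(0,1]$. If $\int_0^\infty|m_s-y_i|\,ds<\infty$, then
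\begin{equation}\label{eq:identity1}
E_1=|x-y_i|^2+\int_0^\infty|m_s-y_i|^2ds.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(s)=\int_0^s(m_u-\bar m_T)\,du$, so that $f(0)=f(s_T)=0$. By \eqref{eq:vW}, $v_t=\bar m_T-x+(1+s)f'-f$. We have
\[
\frac{(1+s)f'-f}{(1+s)^2}=\Big(\frac f{1+s}\Big)',\qquad
\frac{|(1+s)f'-f|^2}{(1+s)^2}=|f'|^2-\Big(\frac{|f|^2}{1+s}\Big)'.
\]
The first identity shows that $\bar m_T-x$ is the mean of $v_t$ over $[0,T]$. The second shows that $\cD_T=\int_0^T|v_t-(\bar m_T-x)|^2dt$. Both parts of \eqref{eq:identity} follow. Under the last hypothesis, $|\bar m_T-y_i|=O(1/s_T)$ as $T\uparrow1$. Since $\cD_T=\int_0^{s_T}|m_s-y_i|^2ds-s_T|\bar m_T-y_i|^2$, we obtain \eqref{eq:identity1}.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:jensen} and Example~\ref{ex:unbounded}}

\begin{proof}[Proof of Proposition~\ref{prop:jensen}]
Let $A=\sqrt{d+M^2}$ and $0\le\lambda<1/2$. By Lemma~\ref{lem:law} and Jensen's inequality,
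\[
\EE e^{\lambda K_t}\le\EE e^{\lambda|y_J-G|^2}\le(1-2\lambda)^{-d/2}e^{\lambda M^2/(1-2\lambda)}\le e^{\lambda A^2/(1-2\lambda)}.
\]
Jensen's inequality in $t$ gives the same bound for $\EE e^{\lambda E_T/T}$. Apply Markov's inequality with $1-2\lambda=A/r$.
\end{proof}

In Example~\ref{ex:unbounded}, $m(s,w)=\tanh(sw)$. For $x>0$ we have $\tanh(sx)\le m_s\le1$, so \eqref{eq:identity1} holds with $y_i=1$. As $x\downarrow0$, continuous dependence gives $m_s\to0$ uniformly on bounded intervals. Hence $E_1(x)\ge\int_0^\infty|m_s-1|^2ds\to\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The source is standard Gaussian in this subsection and the next. We compare the energies with
\[
g(x)=|x|^2-2h(x)\le\dist(x,\cC)^2.
\]
We first compute the tails of suitable bounded perturbations of $g$. We then show that $K_t$ and $E_T/T$ are such perturbations before the terminal time, and that $E_1$ can be truncated to one.

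{\bf Geometry.} Let $\Theta$ be the set of unit vectors at which $h=\rho$. Suppose $\rho>0$. Every supporting hyperplane of $\cC$ at $q\in Q$ also supports the centered ball of radius $\rho$, so it is the tangent hyperplane of that ball. Thus $F_q$ is a facet with outer normal $q/\rho$, the set $Q$ is finite, and $\Theta=Q/\rho$. In this case put $\Sigma_q=\{q/\rho\}$.

Suppose $\rho\le0$. Then $q$ is the projection of the origin on $\cC$, and $\ip q{y-q}\ge0$ for $y\in\cC$. Since $q$ is relatively interior to $F_q$, this gives $q\in V_q^\perp$. If $\rho<0$, then $\Theta=\{-q/|q|\}$. If $\rho=0$, every vector in $\Theta$ is normal to $\cC$ at $q=0$ and so lies in $V_q^\perp$. In these two cases let $\Sigma_q$ be the unit sphere of $V_q^\perp$.

In all cases $|q|=|\rho|$ and $\Theta\subset\bigcup_q\Sigma_q$. The normal cone of the polytope $\cC$ at $q$ has nonempty interior in $V_q^\perp$, so $\omega>0$. For $\eta\in V_q^\perp$, define
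\[
b_q(\eta)=\min_{y_j\notin F_q}\ip\eta{q-y_j},
\]
with $\min\emptyset=+\infty$. Since $F_q=\cC\cap(q+V_q)$, each linear form in this minimum is nonzero on $V_q^\perp$.

We say that a function $f$ on $\R^d$ has \emph{face limits} $f_q:V_q\to\R$ if, for each $q\in Q$ and almost every $\zeta\in V_q$,
\[
f(q+\eta+\zeta)-|\eta|^2\longrightarrow f_q(\zeta)
\]
along every sequence of points $\eta\in V_q^\perp$ with $b_q(\eta)\to\infty$. For $x=q+\eta+\zeta$ we have
\begin{equation}\label{eq:gq}
g(x)=|\eta|^2+|\zeta|^2-\rho^2-2h_q(x),\qquad h_q(x)=\max_j\ip x{y_j-q}.
\end{equation}
Thus $g$ has face limits $g_q(\zeta)=|\zeta|^2-\rho^2-2\max_{y_j\in F_q}\ip\zeta{y_j-q}$.

\begin{lemma}[Laplace asymptotics]\label{lem:laplace}
Let $f$ be measurable, with $|f-g|\le B$ for a constant $B$, and with face limits $f_q$. Let $\zeta_q$ be standard Gaussian in $V_q$. Then each $\EE e^{f_q(\zeta_q)/2}$ is finite, and
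\[
\PP(f(X_0)>r^2)\sim\Gamma(r)\sum_{q\in Q}\EE e^{f_q(\zeta_q)/2}.
\]
\end{lemma}

\begin{proof}
\emph{Localization.} For a small $\varepsilon>0$, to be fixed below, put
\[
A_q=\{q+a\theta+\zeta:\ \theta\in\Sigma_q,\ r/2\le a\le2r,\ \zeta\in V_q,\ |\zeta|\le2\varepsilon r\}.
\]
These sets are disjoint for small $\varepsilon$ and large $r$. Choose $\kappa>0$ such that $h\ge\rho+2\kappa$ at all unit vectors whose distance from $\Theta$ is at least $\varepsilon$. If $f(x)>r^2$, then $g(x)>r^2-B$, so $|x|\ge r+h(x/|x|)-o(1)$, uniformly in $x$. If also $|x|\le r+\rho+\kappa$, then $|x|=r+O(1)$ and $x/|x|$ is within $\varepsilon$ of $\Theta$, so $x\in\bigcup_qA_q$ for large $r$. Since $\Gamma(r)\ge cr^{-1}e^{-(r+\rho)^2/2}$ for large $r$, we have $\PP(|X_0|>r+\rho+\kappa)=o(\Gamma(r))$. It therefore suffices to treat each $A_q$.

\emph{Coordinates.} On $A_q$, replace $a$ by the variable $\tau$ defined by $a^2+|\zeta|^2=r^2+2\tau$. Let $d\theta$ be surface measure on $\Sigma_q$, or counting measure if $k=1$. Let $\mu_r$ be the probability measure on $\Sigma_q$ proportional to $e^{-r\ip q\theta}d\theta$, and put
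\[
R(r)=(2\pi)^{-k/2}r^{k-2}e^{-(r^2+\rho^2)/2}\int_{\Sigma_q}e^{-r\ip q\theta}d\theta.
\]
The last integral equals $e^{-r\rho}$ if $\rho>0$, and equals the area of the sphere if $\rho=0$. If $\rho<0$, Laplace's method at $\theta^*=-q/|q|$ shows that it is asymptotic to $(2\pi/(r|\rho|))^{(k-1)/2}e^{r|\rho|}$. In each case $R(r)\sim\Gamma(r)/\omega$.

Since $|x|^2=r^2+2\tau+\rho^2+2a\ip q\theta$ and $a\,da=d\tau$, the ratio $\PP(f(X_0)>r^2,\,X_0\in A_q)/R(r)$ equals
\begin{equation}\label{eq:laplace}
(2\pi)^{-(d-k)/2}\int_{V_q}\int_\R\int_{\Sigma_q}e^{-\tau}\Big(\frac ar\Big)^{k-2}e^{-(a-r)\ip q\theta}\,\one\{x\in A_q,\ f(x)>r^2\}\,\mu_r(d\theta)\,d\tau\,d\zeta,
\end{equation}
where the integrand is zero unless $(\zeta,\tau,\theta)$ corresponds to a point of $A_q$.

\emph{Domination.} The origin is relatively interior to $F_q-q$. Considering data points in and outside $F_q$, respectively, gives
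\begin{equation}\label{eq:hq}
h_q(x)\ge c|\zeta|,\qquad h_q(x)\ge-b_q(a\theta)-D(|q|+|\zeta|).
\end{equation}
By \eqref{eq:gq}, $f(x)>r^2$ forces $\tau\ge h_q(x)-B/2\ge c|\zeta|-B/2$. On $A_q$ we have $|a-r|\le|a^2-r^2|/r\le2\varepsilon|\zeta|+2|\tau|/r$. For $\varepsilon$ small enough and $r$ large, it follows that $|\rho|\,|a-r|\le|\tau|/2+C$ on the support of the integrand. The integrand is then at most
\[
Ce^{-\tau+|\tau|/2}\,\one\{\tau\ge c|\zeta|-B/2\},
\]
which is integrable in $(\zeta,\tau)$. Here $C$ may depend on $B$.

\emph{The angular limit.} Fix $(\zeta,\tau)$, so that $a-r\to0$. We claim that, for each $L>0$,
\begin{equation}\label{eq:angle}
\mu_r\{b_q(a\theta)>L\}\to\omega,\qquad\mu_r\{|b_q(a\theta)|\le L\}\to0.
\end{equation}
For $\rho>0$ this holds because $b_q(q/\rho)>0$. For $\rho=0$, the measure $\mu_r$ is uniform, $\{b_q=0\}$ is null, and $\{b_q>0\}$ has measure $\omega$.

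For $\rho<0$, the same Laplace expansion as above shows that $\sqrt{r|\rho|}\,(\theta-\theta^*)$ converges in law, under $\mu_r$, to a standard Gaussian vector in $V_q^\perp\cap q^\perp$. Let $y_j\notin F_q$. If $\ip q{y_j-q}>0$, then $a\ip\theta{q-y_j}\to\infty$ in probability. For the remaining such $j$ we have $\ip q{y_j-q}=0$, and the variables $\sqrt{r|\rho|}\,\ip\theta{q-y_j}$ converge jointly to $\ip G{q-y_j}$, with $G$ standard Gaussian in $V_q^\perp$. Each limit has positive variance, and $a/\sqrt r\to\infty$. This proves \eqref{eq:angle}.

\emph{Conclusion.} Take $\zeta$ at which the face limit holds, and $\tau$ with $2\tau\ne|\zeta|^2-f_q(\zeta)$. For large $r$, the condition $x\in A_q$ holds for all $\theta\in\Sigma_q$. Note that $f(x)-r^2=(f(x)-a^2)+2\tau-|\zeta|^2$. So, for large $L$, the indicator in \eqref{eq:laplace} equals $\one\{2\tau>|\zeta|^2-f_q(\zeta)\}$ whenever $b_q(a\theta)>L$. By \eqref{eq:hq}, it vanishes whenever $b_q(a\theta)<-L$. By \eqref{eq:angle} and dominated convergence, \eqref{eq:laplace} tends to the finite limit
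\[
\omega\,(2\pi)^{-(d-k)/2}\int_{V_q}e^{-|\zeta|^2/2+f_q(\zeta)/2}\,d\zeta=\omega\,\EE e^{f_q(\zeta_q)/2}.\qedhere
\]
\end{proof}

Put $\Psi(u)=\PP(g(X_0)>u)$. Lemma~\ref{lem:laplace} with $f=g$ gives $\Psi(r^2)\sim C\Gamma(r)$. In particular, $\Psi(u+1)/\Psi(u)\to e^{-1/2}$, so
\begin{equation}\label{eq:Psi}
\Psi(u+l)\le e^{-l/4}\Psi(u)\qquad\text{for all large $u$ and all integers $l\ge0$}.
\end{equation}

\begin{lemma}[Bounded time intervals]\label{lem:early}
For $t,T\in(0,1)$, the functions $K_t-g$ and $E_T/T-g$ are bounded on $\R^d$. Moreover, for each $T\in(0,1)$ there are $\kappa\in(0,M]$ and $C$ such that
\begin{equation}\label{eq:earlypeak}
\sup_{t\le T}K_t(x)\le(|x|+M-\kappa)^2+C\qquad\text{for all }x.
\end{equation}
\end{lemma}

\begin{proof}
Constants may depend on $T$. Put $b_j=h(x)-\ip x{y_j}\ge0$ and $\tilde w_j(s)=\pi_je^{-sb_j}/\sum_l\pi_le^{-sb_l}$. The true weights are proportional to $\pi_j\exp(s\ip{W_s}{y_j}-s^2|y_j|^2/2)$, and $|W_s-x|\le sM$. Hence $c\tilde w_j\le w_j\le C\tilde w_j$ on $[0,s_T]$. Let $\beta(s)=h(x)-\ip x{m_s}=\sum_jw_jb_j\ge0$. Since some $b_j$ is zero, $\sum_l\pi_le^{-sb_l}\ge1/N$. Therefore, for $s\le s_T$,
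\[
s\beta(s)\le C\sum_jsb_je^{-sb_j}\le C,\qquad
\int_0^s\beta\le-C\log\sum_l\pi_le^{-sb_l}\le C.
\]
Expanding the square of $v_t=-x+(1+s)m_s-\int_0^sm_u\,du$ gives
\[
K_t=g(x)+2(1+s)\beta(s)-2\int_0^s\beta+|v_t+x|^2=g(x)+2\beta(s)+O(1),
\]
uniformly in $x$ and $t\le T$. The first two assertions follow from the two bounds on $\beta$.

The same formula reads $K_t=|x|^2-2\ip x{m_s}+O(1)$. An index with $b_j=0$ has $w_j\ge c$. Thus
\[
\ip x{m_s}+M|x|=\sum_jw_j\big(\ip x{y_j}+M|x|\big)\ge c\,(h(x)+M|x|)\ge c\,(\rho+M)|x|.
\]
Since $\rho+M>0$, this proves \eqref{eq:earlypeak}.
\end{proof}

We next consider late times. Put $\varepsilon_0=\Delta/(4ND)$ and $c_0=\Delta^2\varepsilon_0/2$. Define the capture time and the posterior variance by
\[
S=\inf\{s\ge0:\max_jw_j(s)\ge1-\varepsilon_0\},\qquad \nu_s=\sum_jw_j(s)|y_j-m_s|^2.
\]
Since $\nu_s=\frac12\sum_{j,l}w_jw_l|y_j-y_l|^2$, we have
\begin{equation}\label{eq:nu}
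\nu_s\ge\tfrac12\Delta^2\big(1-\max_jw_j(s)\big),\qquad\text{and hence }\nu_s\ge c_0\text{ for }s<S.
\end{equation}

\begin{lemma}[Capture]\label{lem:capture}
If $w_i(s_1)\ge1-\varepsilon_0$, then
\[
1-w_i(s)\le\min\big\{\varepsilon_0,\ e^{-\Delta^2(s-s_1)^2/4}\big\}\qquad\text{for all }s\ge s_1.
\]
Moreover, there is a constant $C_1$ such that $g(x)\le E_1(x)\le g(x)+C_1(1+S)$ for all $x$.
\end{lemma}

\begin{proof}
For $j\ne i$, put
\begin{equation}\label{eq:ell}
\ell_j(s)=\ip{W_s-\tfrac s2(y_i+y_j)}{y_i-y_j},\qquad\text{so that}\qquad
\frac{w_j(s)}{w_i(s)}=\frac{\pi_j}{\pi_i}e^{-s\ell_j(s)}.
\end{equation}
At time $s_1$ we have $w_j/w_i\le\varepsilon_0/(1-\varepsilon_0)<1/N\le\pi_j/\pi_i$, so $\ell_j(s_1)>0$. As long as $1-w_i\le2\varepsilon_0$, we have $|m_s-y_i|\le2\varepsilon_0D\le\Delta/4$, and hence
\[
\ell_j'(s)=\tfrac12|y_i-y_j|^2+\ip{m_s-y_i}{y_i-y_j}\ge\Delta^2/4.
\]
On this time interval, $s\ell_j(s)\ge s_1\ell_j(s_1)+\Delta^2(s-s_1)^2/4$. Summing \eqref{eq:ell} over $j\ne i$ gives
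\[
\frac{1-w_i(s)}{w_i(s)}\le\frac{\varepsilon_0}{1-\varepsilon_0}\,e^{-\Delta^2(s-s_1)^2/4}.
\]
Thus $1-w_i$ stays at most $\varepsilon_0$, and the estimate holds for all $s\ge s_1$.

The lower bound on $E_1$ follows from Lemma~\ref{lem:identity}. For the upper bound, assume $S<\infty$ and take $s_1=S$. Then \eqref{eq:identity1} applies, and $\int_0^\infty|m_s-y_i|^2ds\le D^2S+C$. Also $|\ell_j'|\le D^2$ at all times, so $\ip x{y_i-y_j}=\ell_j(0)\ge-D^2S$ for every $j\ne i$. Hence $|x-y_i|^2\le g(x)+2D^2S+M^2$.
\end{proof}

The next lemma is the main step at $T=1$. It shows that late capture remains very unlikely even inside the rare event that $g(X_0)$ is large. Define
\[
H_s=-\log\sum_j\pi_je^{-|W_s-sy_j|^2/2}.
\]
Then $H_0=|x|^2/2$, and
\begin{equation}\label{eq:H}
\frac{dH_s}{ds}=\sum_jw_j\ip{W_s-sy_j}{m_s-y_j}=s\nu_s,\qquad
|W_s-sy_j|^2=2H_s+2\log\frac{\pi_j}{w_j(s)}.
\end{equation}

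\begin{lemma}[Late capture]\label{lem:late}
For all $u\in\R$ and $s\ge0$,
\[
\PP\big(g(X_0)>u,\ S>s\big)\le\Psi\big(u+c_0s^2-2MDs-2\log N\big).
\]
In particular, $S<\infty$ almost surely.
\end{lemma}

\begin{proof}
Take $J$ and $G=W_s-sy_J$ as in Lemma~\ref{lem:law}. On $\{S>s\}$, \eqref{eq:nu} and \eqref{eq:H} give
\[
|G|^2\ge2H_s-2\log N\ge|X_0|^2+c_0s^2-2\log N.
\]
Also $|G-X_0|=|\int_0^s(m_{s'}-y_J)\,ds'|\le Ds$, and $h$ is $M$-Lipschitz. On this event, therefore,
\[
g(G)\ge g(X_0)+c_0s^2-2MDs-2\log N.
\]
The bound follows because $G$ is standard Gaussian. For the last claim, take $u<-M^2\le\inf g$ and let $s\to\infty$.
\end{proof}

\begin{lemma}[Reduction to a face]\label{lem:face}
For $t\in(0,1)$, the function $K_t$ has face limits $K_t^q+2\log\pi(F_q)$. For $T\in(0,1]$, the function $E_T/T$ has face limits $E_T^q/T+2(1-1/T)\log\pi(F_q)$.
\end{lemma}

\begin{proof}
Fix $q$ and $\zeta\in V_q$, let $x=q+\eta+\zeta$, and let $b=b_q(\eta)\to\infty$. A superscript $q$ refers to the face sampler started at $\zeta$. We first work on a fixed bounded interval of values of $s$. Constants may depend on this interval and on $\zeta$.

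Write $W_s=(1+s)q+\eta+U_s$. Then $U_0=\zeta$ and $U_s'=m_s-q$, so $U_s$ is bounded uniformly in $\eta$. Now put $b_j=\ip\eta{q-y_j}$. This is zero for $y_j\in F_q$ and at least $b$ otherwise. The weights satisfy
\begin{equation}\label{eq:faceweights}
w_j(s)\propto\pi_j\exp\Big(-sb_j+s\ip{q+U_s}{y_j-q}-\tfrac12s^2|y_j-q|^2\Big).
\end{equation}
Hence $w_j\le Ce^{-sb_j}$, and the total weight outside $F_q$ is $O(e^{-sb})$. Because $q\perp V_q$, the weights renormalized on $F_q$ are those of the face sampler at the point $\Pi U_s$, where $\Pi$ is the orthogonal projection on $V_q$. Thus $U_s'=m^q(s,\Pi U_s)+O(e^{-sb})$. The spatial derivative of $m^q$ is $s$ times a posterior covariance matrix, so it is bounded. By Gr\"onwall's inequality, $U_s\to W_s^q$ uniformly. It follows that, for each $s>0$, we have $w_j(s)\to w_j^q(s)$ for $y_j\in F_q$, and $m_s-q\to m_s^q$.

Put $\beta(s)=\sum_jw_jb_j=-\ip\eta{m_s-q}$. For each $s>0$ we have $\beta(s)\le C\sum_jb_je^{-sb_j}\to0$. By \eqref{eq:faceweights}, uniformly in $\eta$,
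\[
\beta(s)=e^{O(s)}\tilde\beta(s),\qquad\tilde\beta(s)=-\frac d{ds}\log\sum_j\pi_je^{-sb_j}\ge0.
\]
For every $s>0$ we have $\int_0^s\tilde\beta\to-\log\pi(F_q)$. The mass of $\tilde\beta$ thus concentrates at $0$, where the factor $e^{O(s)}$ tends to $1$. Hence $\int_0^s\beta\to-\log\pi(F_q)$ as well.

By \eqref{eq:vW}, $v_t=(1+s)(m_s-q)-U_s-\eta$. Since $\ip\eta{U_s}=-\int_0^s\beta$,
\[
K_t-|\eta|^2=|(1+s)(m_s-q)-U_s|^2+2\Big((1+s)\beta(s)-\int_0^s\beta\Big).
\]
The first term converges boundedly to $K_t^q(\zeta)$, and the second converges to $2\log\pi(F_q)$. This proves the claim for $K_t$. For $T<1$, the integral of the second term against $dt=ds/(1+s)^2$ is exactly $2(1-T)\int_0^{s_T}\beta$. Therefore
\[
E_T-T|\eta|^2\longrightarrow E_T^q(\zeta)-2(1-T)\log\pi(F_q).
\]

Now let $T=1$. For almost every $\zeta$ there is $y_i\in F_q$ such that $1-w_i^q(s)$ decays to zero at a Gaussian rate. This is trivial if $F_q$ is a vertex, and otherwise follows from Lemmas~\ref{lem:capture} and~\ref{lem:late} for the face sampler. Choose $s_1>0$ with $w_i^q(s_1)>1-\varepsilon_0$. For large $b$ we also have $w_i(s_1)>1-\varepsilon_0$. Lemma~\ref{lem:capture} then gives $|m_s-y_i|\le De^{-\Delta^2(s-s_1)^2/4}$ for $s\ge s_1$. Apply \eqref{eq:identity1} to both samplers and use dominated convergence:
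\[
E_1-|\eta|^2=|\zeta-(y_i-q)|^2+\int_0^\infty|m_s-y_i|^2ds\longrightarrow E_1^q(\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a), and part (b) for $T<1$, follow from Lemmas~\ref{lem:laplace}, \ref{lem:early} and~\ref{lem:face}.

For $T=1$, let $L$ be a positive integer and put $f^L=\min\{E_1,\ g+C_1(1+L)\}$. Then $f^L-g$ is bounded, and $f^L$ has face limits $f_q^L=\min\{E_1^q,\ g_q+C_1(1+L)\}$. By Lemma~\ref{lem:laplace},
\[
\frac{\PP(f^L(X_0)>r^2)}{\Gamma(r)}\longrightarrow a_L:=\sum_{q\in Q}\EE e^{f_q^L(\zeta_q)/2}<\infty.
\]
By Lemma~\ref{lem:capture}, $E_1=f^L$ on $\{S\le L\}$. On $\{l<S\le l+1\}$, the inequality $E_1>r^2$ implies $g(X_0)>r^2-C_1(l+2)$. Take $L$ so large that
\[
c_0l^2-2MDl-2\log N-C_1(l+2)\ge l\qquad\text{for all }l\ge L.
\]
Lemma~\ref{lem:late} and \eqref{eq:Psi} then give, for large $r$,
\[
0\le\PP(E_1>r^2)-\PP(f^L(X_0)>r^2)\le\sum_{l\ge L}\Psi(r^2+l)\le Ce^{-L/4}\,\Gamma(r),
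\]
with $C$ independent of $L$. Thus the lower and upper limits of $\PP(E_1>r^2)/\Gamma(r)$ lie in $[a_L,a_L+Ce^{-L/4}]$ for every large $L$. In particular, the increasing sequence $a_L$ is bounded, and the ratio converges to $\lim_La_L$. By monotone convergence, this limit is $\sum_q\EE e^{E_1^q/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:peak}}

\begin{proof}
\emph{The terminal velocity.} By Lemmas~\ref{lem:capture} and~\ref{lem:late}, almost every trajectory is captured by some index $I$, and $|m_s-y_I|$ then decays at a Gaussian rate. Hence $\xi=\lim_{s\to\infty}(W_s-sy_I)$ exists, and $v_t\to y_I-\xi$ by \eqref{eq:vW}. For a continuous compactly supported function $\varphi$, Lemma~\ref{lem:law} gives
\[
\EE\varphi(W_s-sy_i)=\sum_j\pi_j\,\EE\varphi\big(X_0+s(y_j-y_i)\big).
\]
Letting $s\to\infty$ yields $\EE[\varphi(\xi)\one\{I=i\}]=\pi_i\EE\varphi(X_0)$. So $\xi$ is standard Gaussian and independent of $I$, and
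\[
\PP(K_1>r^2)=\sum_i\pi_i\,\PP(|X_0-y_i|>r).
\]
For $y\ne0$, polar coordinates and Laplace's method, as in Lemma~\ref{lem:laplace}, give $\PP(|X_0-y|>r)\sim(r/|y|)^{(d-1)/2}\bar\Phi(r-|y|)$. The terms with $|y_i|=M$ dominate, which proves the stated asymptotics for $K_1$.

\emph{The nonasymptotic bound.} We have $\sum_jw_j|W_s-sy_j|^2=|\epsilon_s|^2+s^2\nu_s$. So \eqref{eq:H} gives
\begin{equation}\label{eq:eps}
|\epsilon_s|^2=2H_s-s^2\nu_s+2\sum_jw_j\log\frac{\pi_j}{w_j},\qquad
|\xi|^2=2H_s+2\int_s^\infty u\nu_u\,du+2\log\pi_I.
\end{equation}
The sum is nonpositive by Jensen's inequality, so $|\epsilon_s|^2\le|\xi|^2+2\log N$ for all $s$. Since $|v_t|\le M+|\epsilon_s|$, the last claim of the theorem follows.

\emph{Late overshoot is uniformly small.} Fix a captured trajectory, write $i=I$ and $p_s=1-w_i(s)$, and let $s\ge1$. We have $\nu_u\ge c_0p_u$ for every $u$. Indeed, this follows from \eqref{eq:nu} before $S$, and also after $S$, when $w_i$ is the largest weight. Further, $\sum_{j\ne i}w_j\log(N/w_j)\le C\sqrt{p_s}$ and $-w_i\log w_i\le p_s$. Thus \eqref{eq:eps} yields
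\[
|\epsilon_s|^2-|\xi|^2\le C\sqrt{p_s}-c_0s^2p_s-2c_0\int_s^\infty up_u\,du.
\]
From $K_t=|m_s-\epsilon_s|^2$ and $K_1=|y_i-\xi|^2$,
\[
K_t-K_1=\big(|\epsilon_s|^2-|\xi|^2\big)+\big(|m_s|^2-|y_i|^2\big)+2\ip{\xi-\epsilon_s}{y_i}+2\sum_{j\ne i}w_j\ip{\epsilon_s}{y_i-y_j}.
\]
The second term is at most $Cp_s$. Since $\xi-\epsilon_s=s(m_s-y_i)+\int_s^\infty(m_u-y_i)\,du$, the third is at most $C(sp_s+\int_s^\infty p_u\,du)$. By \eqref{eq:ell},
\[
\ip{\epsilon_s}{y_i-y_j}\le\ell_j(s)+sD^2\le\log(N/w_j)+sD^2,
\]
so the fourth is at most $C(\sqrt{p_s}+sp_s)$. Altogether, for a constant $C_2$ depending only on the dataset,
\[
K_t-K_1\le C_2\sqrt{p_s}+(C_2s-c_0s^2)p_s+\int_s^\infty(C_2-2c_0u)p_u\,du.
\]
For $s\ge\max\{1,2C_2/c_0\}$, this implies
\begin{equation}\label{eq:overshoot}
K_t-K_1\le C_2\sqrt{p_s}-\tfrac12c_0s^2p_s\le\frac{C_2^2}{2c_0s^2}.
\end{equation}

\emph{Conclusion.} Given $\delta>0$, \eqref{eq:overshoot} provides a deterministic $T<1$ such that $\sup_{T\le t<1}K_t\le K_1+\delta$ almost surely. By \eqref{eq:earlypeak}, for large $r$,
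\[
\PP(K_1>r^2)\le\PP(K^*>r^2)\le\PP(K_1>r^2-\delta)+\PP(|X_0|>r-M+\kappa/2).
\]
By the asymptotics for $K_1$, the right side is $(e^{\delta/2}+o(1))\,\PP(K_1>r^2)$. Let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:source}}

The source is again arbitrary, so \eqref{eq:H} is no longer available. We instead bound the expected distance that a trajectory travels near a data point, in the frame moving with that point. Put $\cD=\sup_{T<1}\cD_T$.

\begin{lemma}\label{lem:defect}
\begin{itemize}
\item[(a)] For $L>0$, we have $\PP(\cD>4LD^2/\Delta)\le4n\Lambda(L)$.
\item[(b)] For $L\ge M$, we have $\PP(\cD>38ML)\le\Lambda^*(L)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s_0=3L/\Delta$ and
\[
\Xi=\sum_i\int_{s_0}^\infty|m_s-y_i|\,\one\{|W_s-sy_i|\le2L\}\,ds.
\]
Using $|m_s-y_i|\le\sum_jw_j|y_j-y_i|$ and Lemma~\ref{lem:law},
\[
\EE\Xi\le\sum_i\sum_{j\ne i}\pi_j\,\EE\int_{s_0}^\infty|y_j-y_i|\,\one\{|X_0+s(y_j-y_i)|\le2L\}\,ds.
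\]
The inner integral is the length of the intersection of a ray with a ball of radius $2L$, so it is at most $4L$. It vanishes if $|X_0|<L$, because $s_0|y_j-y_i|\ge3L$. Hence $\EE\Xi\le4(n-1)L\Lambda(L)$. Lemma~\ref{lem:law} also gives $\PP(\min_i|W_{s_0}-s_0y_i|>L)\le\Lambda(L)$.

Outside an event of probability at most $4n\Lambda(L)$, we therefore have $\Xi<L$ and $|W_{s_0}-s_0y_i|\le L$ for some $i$. The curve $W_s-sy_i$ has speed $|m_s-y_i|$. To leave the centered ball of radius $2L$ after time $s_0$, it would have to travel a distance at least $L$ inside that ball. Since $\Xi<L$, it never leaves, and $\int_{s_0}^\infty|m_s-y_i|\,ds<L$. Thus
\[
\cD\le\int_0^\infty|m_s-y_i|^2ds\le D^2s_0+DL\le4LD^2/\Delta.
\]

(b) Put $\delta=M/L\le1$, $a_t=2M/(1-t)$, and
\[
\Xi'=\int_{1-\delta}^1\min\{a_t,(|\epsilon_s|-L)_+\}^2\,dt.
\]
By \eqref{eq:vW}, $|v_t+X_0|\le a_t$. On $\{|X_0|\le L\}$ we also have $|v_t+X_0|\le3L+(|\epsilon_s|-L)_+$. On this event, \eqref{eq:identity} gives
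\[
\cD\le\int_0^{1-\delta}a_t^2\,dt+18L^2\delta+2\Xi'\le22ML+2\Xi'.
\]
Let $\phi_a(u)=u^2$ for $0\le u\le a$ and $\phi_a(u)=2au-a^2$ for $u>a$. This function is convex and increasing, and $\min\{a,u\}^2\le\phi_a(u)\le\min\{u^2,2au\}$. Put $U=(|X_0|-L)_+$. Apply Lemma~\ref{lem:law} and Jensen's inequality to the convex function $z\mapsto\phi_{a_t}((|z|-L)_+)$. With $\tau=1-t$, we obtain
\[
\EE\Xi'\le\EE\int_0^\delta\min\Big\{U^2,\frac{4MU}\tau\Big\}d\tau
\le\EE\int_0^\delta\frac{8MU^2}{4M+U\tau}\,d\tau
=8M\,\EE\Big[U\log\Big(1+\frac U{4L}\Big)\Big].
\]
The right side is at most $8M\,\EE[|X_0|\log_+(|X_0|/L)]$. Markov's inequality gives $\PP(\Xi'>8ML)\le\Lambda^*(L)-\Lambda(L)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
The lower bound follows from $\sqrt{E_T/T}\ge\dist(X_0,\cC)\ge|X_0|-M$.

For the upper bounds, note that $\cD_T\le M^2s_T$. So $\cD_T/T\le2M^2$ if $T\le1/2$, while $\cD_T/T\le2\cD$ if $1/2\le T<1$. By \eqref{eq:identity}, and by letting $T\uparrow1$,
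\[
E_T/T\le(|X_0|+M)^2+2M^2+2\cD\qquad\text{for all }T\in(0,1].
\]
Let $\kappa>0$ and $A=2M+2\kappa\lambda$. If $r\ge A$, then $r^2-2M^2-2\kappa\lambda r\ge r^2-Ar\ge(r-A)^2$. Hence
\[
\PP(E_T>Tr^2)\le\Lambda(r-3M-2\kappa\lambda)+\PP(\cD>\kappa\lambda r).
\]
This also holds for $r<A$, when the first term equals $1$. Taking $\kappa=4D^2/\Delta$ and using Lemma~\ref{lem:defect}(a) with $L=\lambda r$ gives \eqref{eq:twosided}. The bound \eqref{eq:uniform} is trivial for $r<M$. For $r\ge M$, take $\kappa=38M$ and use Lemma~\ref{lem:defect}(b), noting that $3M+76\lambda M\le80\lambda M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:heavy}}

\begin{proof}
Since $\Lambda$ is monotone, the first hypothesis gives $\Lambda(r+a)\sim\Lambda(r)$ for every $a\in\R$. Divide \eqref{eq:twosided} by $\Lambda(r)$, let $r\to\infty$, and then let $\lambda\to\infty$. The bounds do not depend on $T$, so the convergence is uniform in $T$. The claim for $K_t$ follows from $\big|\sqrt{K_t}-|X_0|\big|\le2M/(1-t)$, which is a consequence of \eqref{eq:vW}.

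If $\Lambda$ is regularly varying with index $-\alpha<0$, then $\Lambda(\lambda r)/\Lambda(r)\to\lambda^{-\alpha}$ for every $\lambda>0$. Letting $\lambda\to\infty$ gives the second hypothesis. Letting $\lambda\downarrow1$ and using monotonicity gives the first.
\end{proof}

\end{document}
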